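\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sand}{\mathrm{sand}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\coef}[1]{\|#1\|_{\mathrm{coef}}}

\title{Sandwiching Polynomials without Fourier Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean function is fooled by $k$ matching moments exactly when it lies between two
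degree-$k$ polynomials that are close on average. We show that this does not force any
Fourier weight onto degrees near $k$. Under the Gaussian distribution, we construct Boolean
functions with weight at most $\exp(-D^{c})$ up to degree $D$ that are fooled by every
distribution matching $D^{1-c}$ moments. On the hypercube, we give explicit functions with
weight at most $e^{-t}$ up to degree $D$ that are $e^{-t}$-sandwiched in degree
$O(t^{0.02}D^{0.98})$. This answers in the negative a question of Benjamini,
Gurel-Gurevich and Peled, who asked whether sandwiching is stronger than $L^2$ approximation.
As an application, we obtain a rotation-invariant concept class on $\R^n$ that is
agnostically, and even testably, learnable in time $n^{O(D^{1-c})}$, although no space of
$n^{D/8}$ features approximates it nontrivially in $L^2$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

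Three kinds of polynomial approximation underlie distribution-specific learning. Approximation
in $L^2$ is the same as Fourier concentration. It drives the low-degree
algorithm~\cite{LMN93} and is measured by noise sensitivity. Approximation in $L^1$ suffices
for agnostic learning~\cite{KKMS08}. Diakonikolas, Kane, Pittas and Zarifis~\cite{DKPZ21}
proved that under Gaussian marginals it is also necessary for Statistical Query (SQ)
algorithms: for classes closed under hiding a function in a low-dimensional subspace, the
$L^1$ degree is the exponent of $n$ in the SQ complexity. The third kind asks for a pointwise
certificate of the error.

\begin{definition}[Sandwiching Error]
Let $f$ be a bounded function on $\{\pm1\}^m$ with the uniform distribution, or on $\R^m$ with
the standard Gaussian $\cN_m$. We set
\[
\sand_k(f)=\inf\{\E[q]:\ p,q \text{ are polynomials of degree at most } k,\
|f-p|\le q \text{ everywhere}\}\;.
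\]
A distribution on the same domain is \emph{$k$-matching} if its moments of degree at most $k$
exist and agree with those of the reference distribution.
\end{definition}

On the hypercube, $k$-matching means $k$-wise independent. By duality, $2\,\sand_k(f)$ is the
length of the range of $\E_\mu[f]$ over all $k$-matching $\mu$. Sandwiching is therefore the
basic notion in the study of bounded independence~\cite{Baz09,DGJSV10}. It is also what makes
$L^1$ regression work when the distributional assumption has to be tested~\cite{RV23,GKK23}.

Of the three notions, only $L^2$ approximation can be read off from the Fourier expansion, so
one would like to know how much it says about the others. Write $W^{\le D}(f)$ for the total
squared Fourier (or Hermite) weight of $f$ in degrees at most $D$. The structural theorem
of~\cite[Theorem~1.5]{DKPZ21} implies that a Boolean function with $W^{\le D}(f)=o(1)$ has
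$L^1$ degree $\Omega(\sqrt D)$, and hence sandwiching degree $\Omega(\sqrt D)$. For familiar
functions such as halfspaces, that theorem is off by a square~\cite{PSW26}. This suggests that
the true relation might be linear, at least for the strongest notion.
\begin{center}
\emph{If $k$ matching moments fool a Boolean function,\\ must its spectrum be concentrated on degrees $O(k)$?}
\end{center}
Benjamini, Gurel-Gurevich and Peled~\cite{BGP12} showed that $L^2$ approximation does not imply
sandwiching on the hypercube. They listed the converse among their main open
questions~\cite[Section~3.1 and Section~5, Question~2]{BGP12}. We show that the converse fails
by a power of the degree, in both spaces.

\subsection{Our Contributions}

\paragraph{Contributions for Gaussian Marginals}
Our main result is the following.

\begin{theorem}[Gaussian Case]\label{thm:gauss}
There is a constant $c>0$ such that, for every sufficiently large integer $D$, there is a
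function $f:\R^m\to\{\pm1\}$ with $m\le D^{1/c}$ that satisfies
\[
W^{\le D}(f)\le \exp(-D^{c})\qquad\text{and}\qquad \sand_{D^{1-c}}(f)\le D^{-c}\;.
\]
\end{theorem}

Thus $f$ is almost orthogonal to all polynomials of degree $D$, and yet it is trapped between
two polynomials of much smaller degree. In particular, a polynomial loss
in~\cite[Theorem~1.5]{DKPZ21} is unavoidable, even if its conclusion is weakened to a lower
bound on the sandwiching degree.

\medskip\noindent\textbf{\emph{Applications of Theorem~\ref{thm:gauss}.}}
A \emph{tester-learner} with excess error $\eps$ receives labeled examples from an arbitrary
distribution~\cite{RV23}. It must accept with high probability if the marginal is Gaussian.
Whatever the marginal, it must be unlikely to accept and output a hypothesis of error more
than $\mathrm{OPT}+\eps$, where $\mathrm{OPT}$ is the error of the best concept. This task is at
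least as hard as agnostic learning.

\begin{corollary}[Testable Learning versus Least Squares]\label{cor:learn}
Let $f$ be as in Theorem~\ref{thm:gauss} and $n\ge(2Dm^2)^2$. Let $\mathcal C$ consist of the
functions $x\mapsto f(Ux)$, where $U\in\R^{m\times n}$ and $UU^\top=I_m$.
\begin{enumerate}
\item $\mathcal C$ has a tester-learner for $\cN_n$ with excess error $O(D^{-c})$ and running
time $n^{O(D^{1-c})}$.
\item For every linear space $\mathcal V\subseteq L^2(\cN_n)$ of dimension at most $n^{D/8}$,
some $F\in\mathcal C$ satisfies $\E[(F-h)^2]\ge1-o(1)$ for all $h\in\mathcal V$, as $D\to\infty$.
\end{enumerate}
\end{corollary}

The second part holds for arbitrary features and with noiseless labels. Our next application
concerns the Bernstein--Markov inequality. If a degree-$k$ polynomial $P$ is a sum of squares,
Cauchy--Schwarz gives $\E\|\nabla P\|_2\le\sqrt{2k}\,\E[P]$ in every dimension. Nonnegativity
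alone is far from sufficient.

\begin{corollary}[Nonnegative Polynomials]\label{cor:bern}
There is $c'>0$ such that, for arbitrarily large $k$, some nonzero polynomial $P\ge0$ of degree
at most $k$ on a Gaussian space has $\E\|\nabla P\|_2\ge k^{1/2+c'}\,\E[P]$.
\end{corollary}

\paragraph{Contributions for the Hypercube}
Here the function is simple, the exponent is explicit, and both errors can be made
exponentially small.

\begin{theorem}[Hypercube Case]\label{thm:cube}
For all integers $1\le t\le D$ there is an explicit $f:\{\pm1\}^m\to\{\pm1\}$, with
$m=O(D^{1.05})$, such that
\[
W^{\le D}(f)\le e^{-t}\qquad\text{and}\qquad \sand_k(f)\le e^{-t}\quad\text{for some }
k=O(t^{0.02}D^{0.98})\;.
\]
The function is a parity of read-once formulas built from one gate that counts modulo $4$.
\end{theorem}

In the other direction, suppose that $f$ is Boolean, $W^{\le D}(f)\le e^{-t}$, and
$\|f-p\|_1\le1/2$ with $\deg p=k\le D$. Then
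$1/2\le\E[fp]\le e^{-t/2}\|p\|_2\le\frac32e^{k-t/2}$ by hypercontractivity, so $k\ge t/2-\ln3$;
compare~\cite{DFTWW15}. Hence a bound of $e^{-t}$ on the weight up to degree $D$ forces
sandwiching degree $\Omega(D)$ \emph{if and only if} $t=\Omega(D)$.

We do not determine the optimal exponent in either theorem, and the constant $c$ produced by
our Gaussian argument is very small.

\subsection{Overview of Techniques}

\paragraph{A Factor of Two}
The Hermite spectrum of $e^{i\xi x}$ is concentrated near degree $\xi^2$. This function is the
square of $e^{i\xi x/2}$, whose spectrum is concentrated near $\xi^2/4$. Squaring an $L^2$
approximation of the latter gives an $L^1$ approximation of the former, of degree about
$\xi^2/2$. The error even has a polynomial envelope of that degree. Indeed, for a polynomial
$p$, the derivative of $e^{-i\xi x/2}p(x)$ has polynomial squared modulus. On the hypercube,
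the same argument applies to $i^{|x|}$.

\paragraph{Amplification on the Hypercube}
Under composition on disjoint variables, the typical Fourier degree multiplies. We show that
the sandwiching degree also multiplies, up to a factor close to $1$, provided that one tracks
the error at \emph{all} degrees. To approximate a product, we let its factors share a single
degree budget. Each level of composition then gains a constant factor.

\paragraph{Amplification in Gaussian Space}
This argument uses that the gate is both multilinear and bounded. Multilinearity avoids high
powers of an input, which are expensive. Boundedness controls the factors that receive no
budget. In Gaussian space we cannot simply feed signs into a Boolean gate, because the error of
approximating the sign function decays only polynomially in the degree. We keep multilinearity
and give up boundedness. The intermediate functions are then polynomials of high degree, and
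such functions have no low-degree sandwich at all.

Our main technical tool is a substitute that we call a \emph{scheme}. For each budget, a scheme
changes the function on an event that is rare under every moment-matching distribution, and it
sandwiches the first four powers of the result. Schemes are closed under products
(Lemma~\ref{lem:product}). At each point, either the terms beyond the budget are negligible, or
an exchange argument finds a term just beyond the budget that dominates everything we kept.
This step loses an absolute constant in the degree. To pay for it, we first build a fixed gate
with an arbitrarily large constant gain, by a compactness argument.

\subsection{Comparison to Prior Work}

The closest works are~\cite{BGP12}, which posed the question and proved a composition bound
for bounded independence, and~\cite{DFTWW15,DKPZ21}, which derive $L^1$ lower bounds from
spectral information. A qualitative relative of our results appears in the classical moment
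problem. Berg and Thill~\cite{BT91} constructed measures in dimension at least two that are
determined by their moments, although polynomials are not dense in $L^2$. There the measure is
designed for the purpose, whereas ours is Gaussian or uniform.

The dimension-free Gaussian Bernstein--Markov inequality in $L^p$ was proposed in~\cite{EI20}.
Chen, Chewi, Lu and Zhang~\cite{CCLZ26} proved it for $p\ge2$, and observed that products of
coordinates rule it out at $p=1$. Corollary~\ref{cor:bern} gives a failure by a power, for
nonnegative polynomials. An iterated construction in Gaussian space was recently used to refute
the related heat-smoothing conjecture for $1<p<2$~\cite{HS26}.

Several of our ingredients are borrowed. Iterating a constant-size gate is standard in query
complexity~\cite{NS94}. Bounded independence against modular counting is studied
in~\cite{BHLV16}. Truncated expansions of products appear in Sherstov's robust
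polynomials~\cite{She13}, and an XOR lemma for sandwiching approximators appears
in~\cite{GMRTV12}. Replacing Hermite polynomials by elementary symmetric polynomials goes back
to Beckner~\cite{Bec75}.

\subsection{Preliminaries}

\paragraph{Notation}
Expectations and $L^p$ norms of functions refer to the reference distribution, unless another
distribution is indicated. All functions are Borel. \emph{Copies} of a function always act on
disjoint sets of variables. We write $H_\alpha$ for the orthonormal Hermite polynomials and
$\coef{g}$ for the sum of the absolute values of the monomial coefficients of $g$. Every
degree-$k$ polynomial satisfies $\|p\|_2\le e^k\|p\|_1$, in both spaces~\cite[Chapters 9 and 11]{OD14}.

\paragraph{Noise Stability}
Let $W^j(f)$ be the weight of $f$ in degree exactly $j$. We put
$\Stab_\rho(f)=\sum_j\rho^jW^j(f)$, which equals $\E[f(x)f(x')]$ for $\rho$-correlated inputs,
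and $I(f)=\sum_j jW^j(f)$. For $0<\rho\le1$ we have $W^{\le D}(f)\le\rho^{-D}\Stab_\rho(f)$.
Stability is multiplicative over products of copies. If $g(y)=\sum_Sc_S\prod_{l\in S}y_l$ and
$Y_1,\dots,Y_N$ are copies of a mean-zero function $Y$, then
\begin{equation}\label{eq:stab}
\Stab_\rho\big(g(Y_1,\dots,Y_N)\big)=\sum_Sc_S^2\,\Stab_\rho(Y)^{|S|}\;.
\end{equation}

\begin{fact}[Duality; see, e.g., \cite{Baz09,GKK23}]\label{fact:dual}
For bounded $f$ there are polynomials $p_-\le f\le p_+$ of degree at most $k$ with
$\E[p_+]=\sup_\mu\E_\mu[f]$ and $\E[p_-]=\inf_\mu\E_\mu[f]$, where $\mu$ ranges over the
$k$-matching distributions. Consequently $\sand_k(f)=\E[p_+-p_-]/2$, and the infimum defining
$\sand_k(f)$ is attained.
\end{fact}

On the hypercube this is LP duality. On $\R^m$, consider the supremum of $\E_\mu[f]$ over
finitely supported $\mu$ with a given moment vector. It is a bounded concave function of that
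vector, and the Gaussian moments lie in the interior of its domain. A supporting affine
function at that point gives $p_+$.

\section{The Hypercube: Proof of Theorem~\ref{thm:cube}}

Fix $b=2^{22}-1$, and let $|x|$ be the number of coordinates of $x\in\{\pm1\}^b$ equal to $-1$.
Our gate is
\[
G(x)=\mathrm{Re}\big((1-i)\,i^{|x|}\big)=
\begin{cases}+1&|x|\equiv0,1\pmod4\;,\\-1&|x|\equiv2,3\pmod4\;.\end{cases}
\]
Expanding $i^{|x|}=\prod_l(\frac{1+i}2+\frac{1-i}2x_l)$ gives
$\widehat G(S)=2^{(1-b)/2}\cos(\pi(b-1-2|S|)/4)$. Since $b\equiv3\pmod4$, the square of this
coefficient is $2^{1-b}$ for odd $|S|$ and $0$ for even $|S|$. So $G$ is balanced, and
\begin{equation}\label{eq:stabG}
\Stab_\rho(G)=\Big(\frac{1+\rho}2\Big)^b-\Big(\frac{1-\rho}2\Big)^b\;.
\end{equation}
The spectrum of $G$ lies near degree $b/2$, but degree $b/3+2$ suffices to sandwich it.

\begin{lemma}\label{lem:mod4}
We have $\sand_{b/3+2}(G)\le e^{-1000}$.
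\end{lemma}
\begin{proof}
Let $\omega=e^{i\pi/4}$, $u=\lfloor b/6\rfloor$ and $\beta=e^{-b/2500}$. The degree-$u$ Fourier
truncation of $\omega^{|x|}$ is symmetric, so it equals $p(|x|)$ for a univariate polynomial $p$
of degree at most $u$. For $z\in\{0,\dots,b\}$, put $\delta(z)=\omega^{-z}p(z)-1$. The Fourier
weights of $\omega^{|x|}$ by degree form the binomial distribution with parameters $b$ and
$\sin^2(\pi/8)<1/6-0.02$. By Hoeffding's inequality, $\E|\delta(|x|)|^2\le\beta^2$.

The quantity $|\delta(z+1)-\delta(z)|^2=|p(z+1)-\omega p(z)|^2$ is a real polynomial in $z$ of
degree at most $2u$. Let $z_0=(b-1)/2$. Let $R$ be the polynomial with $R(z_0)=0$ whose
difference $R(z+1)-R(z)$ is this quantity. By Cauchy--Schwarz,
$|\delta(z)-\delta(z_0)|^2\le(z-z_0)R(z)$ on both sides of $z_0$. Therefore
\[
|\delta(z)|^2\le q_0(z):=2|\delta(z_0)|^2+2(z-z_0)R(z)\;,\qquad\deg q_0\le2u+2\;.
\]
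Let $\nu(z)=\Pr[|x|=z]$. Since $z_0$ is a mode, $\nu(j)\ge\nu(z)$ for all $j$ between $z_0$ and
$z$. This gives $\nu(z)|R(z)|\le4\sum_j\nu(j)|\delta(j)|^2\le4\beta^2$. Also
$|\delta(z_0)|^2\le(b+1)\beta^2$. Hence $\E[q_0(|x|)]\le10(b+1)^2\beta^2$. Finally,
\[
\big|G-\mathrm{Re}((1-i)p^2)\big|\le\sqrt2\,(2|\delta|+|\delta|^2)\le\sqrt2\,(\beta+2q_0/\beta)\;,
\]
and the right-hand side has mean at most $30(b+1)^2\beta\le e^{-1000}$.
\end{proof}

\begin{lemma}[Products of Bounded Functions]\label{lem:xor}
Suppose that $|F|\le1$ and $\sand_{jw}(F)\le e^{300-j}$ for all integers $j\ge0$. Then for
copies $F_1,\dots,F_t$ and every integer $J\ge0$,
\[
\sand_{Jw}(F_1\cdots F_t)\le e^{306t-0.98J}\;.
\]
\end{lemma}
\begin{proof}
Let $|F_l-p_{l,j}|\le q_{l,j}$ witness the hypothesis, and set $p_{l,-1}=0$ and $q_{l,-1}=1$.
The increment $\Delta_{l,j}=p_{l,j}-p_{l,j-1}$ is bounded in absolute value by
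$q_{l,j}+q_{l,j-1}$, which has degree at most $jw$ and mean at most $4e^{300-j}$. Replacing one
factor at a time gives
\[
\prod_lF_l-\sum_{j_1+\dots+j_t\le J}\prod_l\Delta_{l,j_l}
=\sum_{i=1}^t\ \sum_{j_1+\dots+j_{i-1}\le J}\Big(\prod_{l<i}\Delta_{l,j_l}\Big)
\big(F_i-p_{i,J-j_1-\dots-j_{i-1}}\big)\prod_{l>i}F_l\;.
\]
The polynomial on the left has degree at most $Jw$. Since $|F_l|\le1$, each term on the right is
bounded in absolute value by a polynomial of degree at most $Jw$ and mean at most
$4^te^{300t-J}$. The number of terms is $\binom{J+t}{t-1}\le(1.02)^{J+t}\,50^{t}$. The claim
follows from $4\cdot51\le e^6$.
\end{proof}

Let $G_0(x)=x$, and let $G_{r+1}$ be $G$ applied to $b$ copies of $G_r$. Every $G_r$ is
balanced. Put $a=\lfloor0.37b\rfloor$.

\begin{proposition}\label{prop:cube}
For all integers $r,j\ge0$ we have $\sand_{ja^r}(G_r)\le e^{300-j}$.
\end{proposition}
\begin{proof}
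The claim is trivial if $r=0$ or $j\le300$. Assume it for $r$, and let $j>300$ and
$k=ja^{r+1}$. Let $\bY$ be the vector of $b$ copies of $G_r$, which is uniform on $\{\pm1\}^b$.
We apply Lemma~\ref{lem:xor} with $J=ja$, noting that $0.98a\ge0.36b$ and that $\sand_k$ is a
seminorm.

If $j>1000$, the Fourier expansion of $G$ gives
$\sand_k(G_{r+1})\le2^be^{306b-0.36bj}\le e^{-j}$.

If $j\le1000$, take $|G-P|\le Q$ from Lemma~\ref{lem:mod4}. Whenever $|P(\bY)-p|\le q$ and
$|Q(\bY)-p'|\le q'$, we have $|G(\bY)-p|\le q+p'+q'$ and $\E[p']\le\E[Q]+\E[q']$. Therefore
\[
\sand_k(G_{r+1})\le\E[Q]+\sand_k(P(\bY))+2\,\sand_k(Q(\bY))\;.
\]
The Fourier coefficients of $P$ and $Q$ are at most $2$ and $1$ in absolute value, respectively.
So the right-hand side is at most
\[
e^{-1000}+2^{b+2}e^{306(b/3+2)-0.36bj}\le e^{-1000}+e^{103b-0.36bj}\le2e^{-j}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
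Let $\lambda=0.499b$. A direct computation gives $a\le\lambda^{0.98}$ and $b\le\lambda^{1.05}$.
Take the least $r\ge0$ with $t\lambda^r\ge D$, and let $f$ be the product of $2t$ copies of
$G_r$. It has $2tb^r=O(D^{1.05})$ variables. Proposition~\ref{prop:cube} and
Lemma~\ref{lem:xor}, with $J=626t$, give $\sand_k(f)\le e^{-t}$ for
$k=626ta^r=O(t^{0.02}D^{0.98})$.

For $0\le s\le0.008$ we have $-\ln\frac{1+e^{-s}}2\ge s/2-s^2/8\ge0.499s$. By~\eqref{eq:stabG}
and monotonicity, $-\ln\Stab_{e^{-s}}(G)\ge\min(\lambda s,1)$ for all $s\ge0$.
Iterating~\eqref{eq:stab} from $\rho=\exp(-\lambda^{-r})$ gives $\Stab_\rho(G_r)\le1/e$. Hence
$W^{\le D}(f)\le\rho^{-D}e^{-2t}\le e^{-t}$.
\end{proof}

\section{A Gaussian Gate with a Large Constant Gain}\label{sec:gate}

\subsection{Oscillations and Multilinear Versions}

\begin{lemma}\label{lem:sine}
As $\xi\to\infty$, we have $\E_\mu[e^{i\xi x}]\to0$ uniformly over all $0.6\xi^2$-matching
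distributions $\mu$ on $\R$.
\end{lemma}
\begin{proof}
Let $\zeta=\xi/2$ and $u=\lfloor0.29\xi^2\rfloor$. Let
$p=e^{-\zeta^2/2}\sum_{j\le u}(i\zeta)^jH_j/\sqrt{j!}$ be the Hermite truncation of
$e^{i\zeta x}$. If $X$ is Poisson with mean $\zeta^2$, then
\[
\E|p-e^{i\zeta x}|^2=\Pr[X>u]=o(1)\;,\qquad\E|p'-i\zeta p|^2=\zeta^2\Pr[X=u]=o(1)\;.
\]
Put $\delta(x)=e^{-i\zeta x}p(x)-1$. By Cauchy--Schwarz,
\[
|\delta(x)-\delta(0)|^2\le x\int_0^x|p'-i\zeta p|^2\;.
\]
The right-hand side is a polynomial of degree at most $2u+2\le0.6\xi^2$. Integrating by parts,
its Gaussian mean is $\E|p'-i\zeta p|^2$. So $\delta-\delta(0)$ has norm $o(1)$ both in
$L^2(\cN_1)$ and in $L^2(\mu)$. The first bound and $\|\delta\|_2=o(1)$ give $\delta(0)=o(1)$.
It follows that $p-e^{i\zeta x}$ has norm $o(1)$ in both $L^2$ spaces, and hence
$p^2-e^{i\xi x}$ has norm $o(1)$ in both $L^1$ spaces. Since $\E_\mu[p^2]=\E[p^2]$, we get
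$\E_\mu[e^{i\xi x}]=e^{-\xi^2/2}+o(1)$.
\end{proof}

Let $\sigma_\xi$ be the Taylor polynomial of $\sqrt2\sin(\xi x)$ of degree
$u=\lfloor100\xi^2\rfloor$, rescaled to have unit $L^2$ norm. It is odd. Since
$\|(\xi x)^u/u!\|_4\le(2e\xi/\sqrt u)^u$, Taylor's remainder bound, applied to the function and
its derivative, shows that as $\xi\to\infty$,
\begin{equation}\label{eq:sigma}
\sigma_\xi-\sqrt2\sin(\xi x)\to0\ \text{ in $L^4$ and uniformly on compact sets},\qquad
I(\sigma_\xi)=\E[(\sigma_\xi')^2]\sim\xi^2\;.
\end{equation}

For $y\in\R^B$ define
\[
\pi_i(y)=B^{-i/2}\sum_ly_l^i\;,\qquad H_j^{(B)}(y)=\binom Bj^{-1/2}\sum_{|S|=j}\ \prod_{l\in S}y_l\;.
\]
Comparing coefficients in the formal identity
$\prod_l(1+zy_l/\sqrt B)=\exp(\sum_i(-1)^{i-1}\pi_iz^i/i)$ gives
\begin{equation}\label{eq:newton}
H_j^{(B)}=c_{j,B}\,\Phi_j(\pi_1,\dots,\pi_j)\;,\qquad\lim_{B\to\infty}c_{j,B}=1\;,\qquad
\Phi_j(s,1,0,\dots,0)=H_j(s)\;.
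\end{equation}
Here $\Phi_j$ is a polynomial that does not depend on $B$, and $\Phi_j-\pi_1^j/\sqrt{j!}$ has
degree at most $j-2$ in $\pi_1$.

Let $Q=\sum_\alpha c_\alpha H_\alpha$ be a polynomial on $\R^m$ and $B\ge\deg Q$. The
\emph{multilinear version} of $Q$ acts on $y=(y^1,\dots,y^m)\in(\R^B)^m$ by
\[
Q^{(B)}(y)=\sum_\alpha c_\alpha\prod_{a=1}^mH^{(B)}_{\alpha_a}(y^a)\;.
\]
It has the same degree as $Q$, and $\coef{Q^{(B)}}=O_Q(B^{\deg Q/2})$. We write
$S(y)=(\pi_1(y^1),\dots,\pi_1(y^m))$.

\begin{lemma}\label{lem:multi}
Let $\bY$ consist of $mB$ copies of a polynomial $Y$ with mean $0$ and variance $1$. Then
$Q^{(B)}(\bY)$ has the same mean and second moment as $Q$, and
$\Stab_\rho(Q^{(B)}(\bY))=\Stab_{\Stab_\rho(Y)}(Q)$. In particular,
$I(Q^{(B)}(\bY))=I(Q)I(Y)$. For fixed $Q$, we have $\E[Q^{(B)}(\bY)^4]\to\E[Q^4]$ as
$\E[Y^4]/B\to0$, uniformly in $Y$.
\end{lemma}
\begin{proof}
All claims but the last follow from orthonormality and~\eqref{eq:stab}. Expand the fourth moment
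over quadruples of monomials, and group the quadruples by the multiplicities $i_1,\dots,i_u$ of
their distinct variables. There are $O_Q(1)$ groups. A group with some $i_v=1$ contributes zero.
Any other group contributes $O_Q(\prod_vB^{1-i_v/2}\E|Y|^{i_v})$. Since
$\E|Y|^3\le\E[Y^4]^{1/2}$, this tends to zero unless all $i_v=2$, and in that case the
contribution does not depend on $Y$. It therefore suffices to treat $Y(x)=x$. For this choice,
$Q^{(B)}(\bY)$ converges in distribution to $Q$ by~\eqref{eq:newton}, and its eighth moments are
bounded by hypercontractivity.
\end{proof}

\subsection{Gaining a Constant at Each Layer}

Fix a continuous $\chi:\R\to[0,1]$ that equals $1$ on $[-3/2,3/2]$ and $0$ outside $[-2,2]$.
For $0\le i\le4$ let $\varphi_i(z)=z^i\chi(z)$. Let $(\beta_0,\dots,\beta_4)=(1,0,1,0,3/2)$ be
the moments of $\sqrt2\sin\theta$ for a uniform angle $\theta$.

\begin{lemma}\label{lem:seed}
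For every integer $r\ge0$ and every $\eps>0$, there are an integer $d\ge100$ and a polynomial
$P$ on some $\R^m$, with mean $0$ and variance $1$, such that:
\begin{enumerate}
\item $I(P)\ge(3/2)^rd/11$ and $\deg P\le10\cdot200^r\,d$;
\item $|\E[P^4]-3/2|\le\eps$;
\item $|\E_\mu[\varphi_i(P)]-\beta_i|\le\eps$ for $0\le i\le4$ and every $d$-matching $\mu$.
\end{enumerate}
\end{lemma}

It will matter that the bound on $\deg P/d$ does not depend on $\eps$.

\begin{proof}
For $r=0$, take $P=\sigma_\xi$ and $d=\lceil10\xi^2\rceil$ with $\xi$ large. The first two
properties follow from~\eqref{eq:sigma}. Since $\E_\mu[x^2]=1$, it also follows
from~\eqref{eq:sigma} that $\E_\mu[\varphi_i(P)]=\E_\mu[(\sqrt2\sin\xi x)^i]+o(1)$, uniformly in
$\mu$. Lemma~\ref{lem:sine}, at the frequencies $\xi,\dots,4\xi$, gives the third property.

Now let $(P,d)$ satisfy the lemma for $(r,\eps/2)$. We choose $B$ large, then $\xi$ large, and set
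\[
P'(x)=P^{(B)}\big(\sigma_\xi(x_1),\dots,\sigma_\xi(x_{mB})\big)\;,\qquad
d'=\lceil0.6(d+2)\xi^2\rceil\;.
\]
Then $0.6d\xi^2\le d'\le0.62d\xi^2$ and $\deg P'\le100\xi^2\deg P$. By Lemma~\ref{lem:multi},
$P'$ has mean $0$ and variance $1$, and $I(P')\ge0.99\xi^2I(P)$. This gives the first property
for $r+1$. The second holds for large $B$ by the same lemma, because $\E[\sigma_\xi^4]\le2$. We
prove the third in two steps. Call a distribution of $\theta\in(\R/2\pi\Z)^{mB}$
\emph{admissible} if the mean of $e^{i\langle k,\theta\rangle}$ is zero for every nonzero
integer vector $k$ with $\|k\|_2^2\le d+2$.

\smallskip\noindent\emph{Step 1: for large $B$ and every admissible distribution, the mean of
$\varphi_i(P^{(B)}(y))$ at $y_l=\sqrt2\sin\theta_l$ is within $3\eps/4$ of $\beta_i$.}
Suppose that this fails along a sequence $B\to\infty$. In this step, expectations refer to the
corresponding admissible distributions. Every nonconstant multilinear monomial in $y$ of degree
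at most $d+2$ has mean zero. In each block, $0\le\pi_2\le2$ and $\pi_i=O(B^{-1/2})$ for $i\ge3$.
Moreover, $\pi_2-1=-B^{-1}\sum_l\cos2\theta_l$ has second moment at most $1/B$, since the cross
terms involve only vectors with $\|k\|_2^2=8$.

Let $j$ be the even number in $\{d+1,d+2\}$. From $\E[H_j^{(B)}]=0$ and~\eqref{eq:newton} we get
$\E[\pi_1^j]\le O(1)\,\E[(1+|\pi_1|)^{j-2}]$, so $\E[\pi_1^j]=O(1)$ in each block. Pass to a
subsequence along which $S(y)$ converges in distribution to some $\mu$. By~\eqref{eq:newton},
$Q^{(B)}(y)-Q(S(y))\to0$ in probability for every fixed polynomial $Q$. If $\deg Q\le d$, then
$|Q^{(B)}(y)|\le O(1)(1+\|S(y)\|_2)^d$ is uniformly integrable, and the mean of $Q^{(B)}(y)$ is
the Gaussian mean of $Q$. Thus $\mu$ is $d$-matching. Taking $Q=P$, the mean of
$\varphi_i(P^{(B)}(y))$ converges to $\E_\mu[\varphi_i(P)]$. This is within $\eps/2$ of
$\beta_i$, a contradiction.

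\smallskip\noindent\emph{Step 2: with $B$ fixed, the third property holds for large $\xi$.}
Otherwise, take violating $d'$-matching distributions along a sequence $\xi\to\infty$. By
compactness of the torus, we may assume that $\theta=\xi x\bmod2\pi$ converges in distribution.
If $0<\|k\|_2^2\le d+2$, then $\langle k,x\rangle/\|k\|_2$ is $0.6(\xi\|k\|_2)^2$-matching. By
Lemma~\ref{lem:sine}, the limit is admissible. Each $x_l$ has second moment $1$, so
$\sigma_\xi(x_l)-\sqrt2\sin\theta_l\to0$ in probability by~\eqref{eq:sigma}. As
$\varphi_i\circ P^{(B)}$ is bounded and continuous, this contradicts Step~1.
\end{proof}

\subsection{Certificates That Use Only Four Moments}

We will apply the gate to inputs for which we control only the first four powers. Let $\cQ_t$ be
the space of polynomials in which every variable has degree at most $4$ and every monomial
contains at most $t$ distinct variables. For a real-valued function $Z$, write
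$Z^\flat=Z\cdot\one\{|Z|\le2\}$.

\begin{proposition}[The Gate]\label{prop:gate}
There are a polynomial $P$ on some $\R^m$, with mean $0$ and variance $1$, and integers
$t,\ell,B_0\ge2$, such that $I(P)\ge12800\,t$ and the following holds. Let $T=\ell t$,
$B\ge B_0$ and $Z=P^{(B)}$. There are polynomials $g_1,\dots,g_4,h,h'$ on $\R^{mB}$ such that:
\begin{enumerate}
\item $g_1,\dots,g_4,h$ lie in $\cQ_t$ and have $\coef{\cdot}\le B^t$, while $h',Z,\dots,Z^4$
lie in $\cQ_T$ and have $\coef{\cdot}\le B^T$.
\item Everywhere on $\R^{mB}$,
\[
\one\{|Z|>2\}\le h\;,\qquad|(Z^\flat)^i-g_i|\le h\quad(1\le i\le4)\;,\qquad Z^4\,\one\{|Z|>2\}\le h'\;.
\]
\item If $\bY$ is as in Lemma~\ref{lem:multi} and $B\ge B_0\E[Y^4]$, then $\E[Z(\bY)^4]\le2$, and
both $\E[h(\bY)]$ and $\E[h'(\bY)]$ are at most $e^{-\ell}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $r$ with $(3/2)^r\ge11\cdot25600$. Put $\ell=20\cdot200^r$ and $\eps=e^{-\ell}/169$. Take
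$(P,d)$ from Lemma~\ref{lem:seed}, and let $t=2d$. Then $I(P)\ge12800t$ and $T\ge4\deg P$. We
apply Fact~\ref{fact:dual} to each $\varphi_i(P)$ and add the five envelopes. This gives
polynomials $p_0,\dots,p_4,q$ of degree at most $d$ with
\[
|\varphi_i(P)-p_i|\le q\;,\qquad|\E[p_i]-\beta_i|\le\eps\;,\qquad\E[q]\le5\eps\;.
\]
For parameters $\delta,R>0$ and $0<\eta\le1$, define the following elements of $\cQ_t$:
\begin{gather*}
X=16^2+(q^{(B)})^2+\sum_i(p_i^{(B)})^2\;,\qquad
\Xi=\sum_{a=1}^m\Big(\frac{\pi_1(y^a)^2}{R^2}+\frac{(\pi_2(y^a)-1)^2}{\eta^2}+\frac{\pi_4(y^a)}{\eta^4}\Big)\;,\\
h_0=q^{(B)}+\eps+\delta X+\Xi/\delta\;.
\end{gather*}
By Lemma~\ref{lem:multi}, $\E[X(\bY)]$ depends on neither $B$ nor $Y$. Choose $\delta$ with
$\delta\E[X(\bY)]\le\eps$, and then $R$ with $m/(\delta R^2)\le\eps$. We claim that for small
$\eta$ and large $B$,
\begin{equation}\label{eq:transfer}
|\varphi_i(Z)-p_i^{(B)}|\le h_0\quad\text{on }\R^{mB}\;,\qquad0\le i\le4\;.
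\end{equation}
Where $\Xi\ge1$, this follows from
$|\varphi_i(Z)|+|p_i^{(B)}|+|q^{(B)}|\le\sqrt{3X}\le\delta X+1/\delta$. Where $\Xi<1$, every block
has $|\pi_1|\le R$, $|\pi_2-1|\le\eta$ and $|\pi_j|\le\pi_2\pi_4^{(j-2)/4}\le2\eta$ for $j\ge3$.
By~\eqref{eq:newton}, $Q^{(B)}(y)-Q(S(y))$ is then uniformly small for
$Q\in\{P,q,p_0,\dots,p_4\}$. As $\varphi_i$ is uniformly continuous, we obtain
$|\varphi_i(Z)-p_i^{(B)}|\le q^{(B)}+\eps$ there. This proves~\eqref{eq:transfer}. Fix such an $\eta$.

We have $\E[\Xi(\bY)]\le m/R^2+2m\E[Y^4]/(B\eta^4)$. For large $B_0$, the hypothesis of Part~3
therefore gives $\E[h_0(\bY)]\le9\eps$. By Lemma~\ref{lem:multi}, it also gives
$\E[Z(\bY)^4]\le3/2+2\eps\le2$. Put
\[
h_1=1-p_0^{(B)}+h_0\;,\qquad g_i=p_i^{(B)}\;,\qquad h=h_0+16h_1\;,\qquad h'=Z^4-p_4^{(B)}+h_0\;.
\]
By~\eqref{eq:transfer}, $h_1\ge1-\chi(Z)$ and $h'\ge Z^4(1-\chi(Z))$. Together with
$|(Z^\flat)^i-\varphi_i(Z)|\le16(1-\chi(Z))$, this gives Part~2. The means of $h_1,h,h'$ at $\bY$
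are at most $10\eps$, $169\eps$ and $12\eps$, which gives Part~3. Finally, the two groups of
polynomials in Part~1 have coefficient norms $O(B^{t/2})$ and $O(B^{T/2})$, so Part~1 holds for
large $B_0$.
\end{proof}

\section{From a Constant Gain to a Power: Proof of Theorem~\ref{thm:gauss}}

\subsection{Schemes and Their Products}

For $y\in\R^N$, let $M_t(y)$ be the vector of all nonconstant monomials in $\cQ_t$. For $N=1$
this is $M_1(y)=(y,y^2,y^3,y^4)$. In this section, $|\cdot|$ denotes the maximum norm of a vector.

\begin{definition}[Scheme]
Let $\bY$ be an $\R^N$-valued polynomial on a Gaussian space. A \emph{$(t;w,A)$-scheme} for $\bY$
is a sequence $(\bY^{[j]},p_j,q_j)_{j\ge0}$. Here $\bY^{[j]}$ is an $\R^N$-valued function, $p_j$
is a vector-valued polynomial, and $q_j$ is a polynomial. We require that $p_j$ and $q_j$ have
degree at most $jw$, that $\E[q_j]\le e^{A-j}$, and that everywhere
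\[
\one\{\bY^{[j]}\ne\bY\}\le q_j\;,\qquad|M_t(\bY^{[j]})-p_j|\le q_j\;,\qquad|p_j-p_{j-1}|\le q_j\;,
\]
where $p_{-1}=0$.
\end{definition}

Given a scheme and $g\in\cQ_t$, let $[g]_j$ be the polynomial obtained by replacing each
nonconstant monomial of $g$ with the corresponding coordinate of $p_j$. If $\coef g\le W$, then
\begin{equation}\label{eq:use}
|g(\bY^{[j]})-[g]_j|\le Wq_j\;,\qquad|[g]_j-[g]_{j-1}|\le Wq_j\;,\qquad
\big|\E[[g]_j]-\E[g(\bY)]\big|\le We^{A-j}\;.
\end{equation}
The first two bounds are immediate. They show that $[g]_j$ converges to $g(\bY)$ in probability
and is Cauchy in $L^1$. Summing the increments after index $j$ gives the third.

\begin{lemma}[Product Lemma]\label{lem:product}
Suppose that a scalar polynomial $Y$ has a $(1;w,A)$-scheme with $A\ge0$. Let $t\ge1$, and let
$K$ be the number of subsets of $\{1,\dots,N\}$ of size at most $t$. Then the vector $\bY$ of $N$
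copies of $Y$ has a $(t;\,8w,\,(A+4)t+\ln K)$-scheme.
\end{lemma}
\begin{proof}
Let $(Y_l^{[j]},p_{l,j},q_{l,j})$ be the scheme of the $l$-th copy. Let $\Delta^{\alpha}_{l,j}$,
for $1\le\alpha\le4$, be the coordinates of $p_{l,j}-p_{l,j-1}$. We construct the $i$-th triple
of the new scheme. Put $J=4i$.

An \emph{allocation} $\mathbf j$ consists of a set $S$ with $|S|\le t$ and integers
$0\le j_l\le J$ for $l\in S$. Its \emph{cost} and \emph{value} are
\[
\mathrm{cost}(\mathbf j)=\sum_{l\in S}j_l\;,\qquad
\mathrm{val}(\mathbf j)=\prod_{l\in S}e^{j_l/2}q_{l,j_l}\;.
\]
The value is a nonnegative polynomial of degree at most $w\,\mathrm{cost}(\mathbf j)$. By
independence, its mean is at most $e^{At-\mathrm{cost}(\mathbf j)/2}$. Define
\[
U=\sum_{\mathrm{cost}(\mathbf j)\le J}\mathrm{val}(\mathbf j)\;,\qquad
V=\sum_{J\le\mathrm{cost}(\mathbf j)\le2J}\mathrm{val}(\mathbf j)\;,\qquad
q_i=6^te^{-J/4}U+3^tV\;.
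\]
Then $\deg q_i\le8iw$. Since $\sum_{j\ge0}e^{-j/2}\le3$ and $\sum_{j\ge0}e^{-j/4}\le5$, we have
$\E[U]\le K(3e^A)^t$ and $\E[V]\le K(5e^A)^te^{-J/4}$. Hence $\E[q_i]\le Ke^{(A+4)t-i}$.

The coordinate of $p_i$ that corresponds to the monomial $\prod_{l\in S}y_l^{\alpha_l}$ is the sum
of $\prod_{l\in S}\Delta^{\alpha_l}_{l,j_l}$ over the allocations on $S$ of cost at most $J$. Each
such term is at most $e^{-\mathrm{cost}(\mathbf j)/2}\mathrm{val}(\mathbf j)$ in absolute value.
The terms of $p_i-p_{i-1}$ have cost between $J-3$ and $J$, so
$|p_i-p_{i-1}|\le e^{3/2-J/2}U\le q_i$.

It remains to define $\bY^{[i]}$ and to check the other two inequalities. Fix a point of the
space, and let $v$ be the largest value there among allocations of cost at most $J$. The empty
allocation shows that $1\le v\le U$.

\smallskip\noindent\emph{Case 1: no allocation has value greater than $v$.}
Set $\bY^{[i]}=(Y_1^{[J]},\dots,Y_N^{[J]})$. Then
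$\one\{\bY^{[i]}\ne\bY\}\le\sum_lq_{l,J}\le V$. Each power $(Y_l^{[J]})^\alpha$ equals
$\sum_{j\le J}\Delta^\alpha_{l,j}$ plus a remainder of size at most $q_{l,J}$. We assign the index
$J$ to this remainder, and expand a coordinate of $M_t(\bY^{[i]})$. Every term that is absent from
$p_i$ has cost at least $J$, so its size is at most
$e^{-J/4}e^{-\mathrm{cost}(\mathbf j)/4}v$. Summing over these terms gives
$|M_t(\bY^{[i]})-p_i|\le(5+1)^te^{-J/4}v\le q_i$.

\smallskip\noindent\emph{Case 2: some allocation has value greater than $v$.}
We claim that $v\le V$. Take an allocation of cost at most $J$ and value $v$, on a set $S$.
Consider four moves: changing one $j_l$, deleting an element of $S$, adding an element when
$|S|<t$, and exchanging an element of $S$ for one outside. A new element may receive any index.

Suppose that no move increases the value, and put $v_l=\max_{j\le J}e^{j/2}q_{l,j}$. Then each
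$l\in S$ contributes exactly $v_l$, and $v_l\ge1$. Also $v_l\ge v_{l'}$ for $l\in S$ and
$l'\notin S$. If $|S|<t$, then $v_{l'}\le1$ for all $l'\notin S$. These conditions say that $v$ is
the largest product of at most $t$ of the numbers $v_l$, contrary to the assumption of this case.

So some move increases the value. The resulting allocation has cost at most $2J$. By the
definition of $v$, it has cost greater than $J$. This proves the claim. Now set $\bY^{[i]}=0$, so
that $M_t(\bY^{[i]})=0$. We have $1\le V\le q_i$ and $|p_i|\le3^tv\le3^tV\le q_i$, as required.
\end{proof}

\subsection{The Recursion}

Fix $P,m,t,\ell,T,B_0$ from Proposition~\ref{prop:gate}. The function
$\psi(s)=-\ln\Stab_{e^{-s}}(P)$ is increasing, with $\psi(0)=0$ and $\psi'(0)=I(P)\ge12800t$. So
there is $s_*>0$ such that $\psi(s)\ge6400ts$ on $[0,s_*]$. For an integer $\kappa\ge2$, put
\[
A=10\kappa\;,\qquad B=2^\kappa B_0\;,\qquad N=mB\;,\qquad\Lambda=3200\kappa t\;.
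\]
Fix $\kappa$ so large that $A\ge\ln(N+1)$, $A\ge\ell$ and $\Lambda s_*\ge1$. All of these
quantities are now absolute constants. Let $Z=P^{(B)}$.

\begin{lemma}[Applying the Gate]\label{lem:step}
Let $Y$ be a polynomial with mean $0$, variance $1$ and $\E[Y^4]\le2^\kappa$ that has a
$(1;w,A)$-scheme. If $\bY$ consists of $N$ copies of $Y$, then $Z(\bY)$ has a
$(1;40Atw,5)$-scheme.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:product}, $\bY$ has a $(t;8w,3At)$-scheme and a $(T;8w,3AT)$-scheme. We mark
their components with one prime and two primes, respectively. Put $u_j=5Atj$. Polynomials of
index at most $u_j$ in either scheme have degree at most $j\cdot40Atw$, so the degree requirements
below hold. The coefficient norms in Proposition~\ref{prop:gate} are at most $e^{At}$ and
$e^{AT}$. We now define the triples $(Z^{[j]},p_j,q_j)$, using~\eqref{eq:use} throughout. For
$j=0$ take $(0,0,1)$.

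\smallskip\noindent\emph{Indices $1\le j<\ell$.}
Let $\bY'$ be the modification of $\bY$ at index $u_1$ of the first scheme. Put
\[
\gamma=e^{At}q'_{u_1}\;,\qquad\Gamma=[h]'_{u_1}+2\gamma\;.
\]
Then $\E[\gamma]\le e^{-At}\le e^{-\ell}$. Moreover, $\Gamma\ge h(\bY')+\gamma$ and
$\E[\Gamma]\le4e^{-\ell}$. For all these indices we use the same pair
\[
Z^{[j]}=Z^\flat(\bY')\;,\qquad p_j=([g_1]'_{u_1},\dots,[g_4]'_{u_1})\;.
\]
By Part~2 of Proposition~\ref{prop:gate}, both $\one\{Z^{[j]}\ne Z(\bY)\}$ and
$|M_1(Z^{[j]})-p_j|$ are at most $h(\bY')+\gamma\le\Gamma$. Also $|p_1|\le16+\Gamma$. So we can
take $q_1=16+\Gamma$, and $q_j=\Gamma$ for $1<j<\ell$.

\smallskip\noindent\emph{Indices $j\ge\ell$.}
Let $\bY''_j$ be the modification of $\bY$ at index $u_j$ of the second scheme. Put
\[
Z^{[j]}=Z(\bY''_j)\;,\qquad p_j=([Z]''_{u_j},\dots,[Z^4]''_{u_j})\;.
\]
For $j>\ell$, all three inequalities hold with $q_j=e^{AT}\sum_{u_{j-1}<u\le u_j}q''_u$. This
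polynomial has mean at most $e^{4AT-u_{j-1}}\le e^{-At(j-1)}\le e^{-j}$.

For $j=\ell$, the first two inequalities hold with $\gamma'=e^{AT}q''_{u_\ell}$, whose mean is at
most $e^{-AT}\le e^{-\ell}$. To compare $p_\ell$ with $p_{\ell-1}$, we pass through
$M_1(Z(\bY''_\ell))$, $M_1(Z^\flat(\bY''_\ell))$ and $M_1(Z^\flat(\bY'))$. This gives
\begin{align*}
|p_\ell-p_{\ell-1}|&\le\gamma'+h'(\bY''_\ell)+16\cdot\one\{\bY''_\ell\ne\bY'\}+\Gamma\\
&\le\gamma'+([h']''_{u_\ell}+\gamma')+16(\gamma'+\Gamma)+\Gamma=:q_\ell\;.
\end{align*}
All four summands are nonnegative, so $q_\ell\ge\gamma'$. The mean of $[h']''_{u_\ell}$ is at most
$2e^{-\ell}$, and hence $\E[q_\ell]\le88e^{-\ell}\le e^{5-\ell}$.
\end{proof}

Let $Y_0(x)=x$. Given $Y_r$, apply $Z$ to $N$ copies of $Y_r$, and let $Y_{r+1}$ be the product of
$\kappa$ copies of the result. Thus $Y_r$ is a multilinear polynomial in $(N\kappa)^r$ variables.

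\begin{proposition}\label{prop:rec}
The polynomial $Y_r$ has mean $0$, variance $1$, fourth moment at most $2^\kappa$, and a
$(1;4\Lambda^r,A)$-scheme. For $\rho=\exp(-2(2\Lambda)^{-r})$ we have
$\Stab_\rho(Y_r)\le e^{-2}$.
\end{proposition}
\begin{proof}
The moment bounds follow by induction from Lemma~\ref{lem:multi} and Part~3 of
Proposition~\ref{prop:gate}. A $(1;4,A)$-scheme for $Y_0$ starts with $(0,0,1)$ and
$(x,M_1(x),1+x^4)$, and continues with $(x,M_1(x),0)$.

Suppose that $Y_r$ has a $(1;w,A)$-scheme. By Lemma~\ref{lem:step} and then
Lemma~\ref{lem:product}, the $\kappa$ factors of $Y_{r+1}$ have a
$(\kappa;\,320Atw,\,9\kappa+\kappa\ln2)$-scheme. The first four powers of their product are
coordinates of $M_\kappa$. Keeping these coordinates, and multiplying the modified factors, gives
a $(1;\Lambda w,A)$-scheme for $Y_{r+1}$.

Finally, let $s_i=-\ln\Stab_\rho(Y_i)$. By Lemma~\ref{lem:multi},
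$s_{i+1}=\kappa\psi(s_i)\ge\min(2\Lambda s_i,2)$. Since $s_0=2(2\Lambda)^{-r}$, we get $s_r\ge2$.
\end{proof}

\subsection{Rounding to a Boolean Function}

\begin{lemma}\label{lem:round}
Let $\bY$ consist of $L$ copies of $Y_r$, and let $f_0$ be the sign of their sum, with
$\mathrm{sign}(0)=1$. Then $\sand_k(f_0)=O(L^{-1/24})$ for $k=32(A+7)L\Lambda^r$. The implied
constant does not depend on $r$.
\end{lemma}
\begin{proof}
We may assume that $L$ is large. Lemma~\ref{lem:product} gives an
$(L;32\Lambda^r,(A+5)L)$-scheme for $\bY$. Let $\bY'$ be its modification at index $(A+7)L$, and
let $\mu$ be $k$-matching. Then $\Pr_\mu[\bY'\ne\bY]\le e^{-2L}$. By~\eqref{eq:use}, which also
holds for complex coefficients,
\begin{equation}\label{eq:mom}
|\E_\mu[g(\bY')]-\E[g(\bY)]|\le2e^{-L}\qquad\text{for all }g\in\cQ_L\text{ with }\coef g\le2^L\;.
\end{equation}
Let $\pi_i=\pi_i(\bY')$, with block length $L$. For $|\tau|\le L^{1/24}$, put
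\[
R_\tau=e^{-\tau^2/2}\prod_l(1+i\tau Y'_l/\sqrt L)\;.
\]
By~\eqref{eq:mom}, we have $\E_\mu[R_\tau]=e^{-\tau^2/2}+O(e^{-L})$, $\E_\mu|R_\tau|^2\le2$,
$\E_\mu[\pi_1^2]\le2$, and $\E_\mu[(\pi_2-1)^2+\pi_4]=O(1/L)$.

Let $\eta=L^{-1/6}$. With $\mu$-probability $1-O(L^{-1/3})$ we have $|\pi_2-1|\le\eta$ and
$\pi_4\le\eta^4$. On this event, expanding the logarithm gives
\[
R_\tau=\exp\big(i\tau\pi_1+\tau^2(\pi_2-1)/2+O(|\tau|^3\eta)\big)
=e^{i\tau\pi_1}+O((1+|\tau|^3)\eta)\;.
\]
By Cauchy--Schwarz, the complementary event contributes $O(L^{-1/6})$ to
$\E_\mu|R_\tau-e^{i\tau\pi_1}|$. Using also $\E_\mu[\pi_1^2]\le2$, we conclude that
\[
|\E_\mu[e^{i\tau\pi_1}]-e^{-\tau^2/2}|=O\big(\min\{|\tau|,(1+|\tau|^3)L^{-1/6}\}\big)\;.
\]
By Esseen's smoothing inequality~\cite[Section XVI.3]{Fel71}, for every $\tau_0>0$ the Kolmogorov
distance from $\pi_1$ to $\cN_1$ is at most a constant times
\[
\frac1{\tau_0}+\int_{-\tau_0}^{\tau_0}\frac{|\E_\mu[e^{i\tau\pi_1}]-e^{-\tau^2/2}|}{|\tau|}\,d\tau\;.
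\]
With $\tau_0=L^{1/24}$ this is $O(L^{-1/24})$. Hence $|\E_\mu[f_0]|=O(L^{-1/24})$ for every
$k$-matching $\mu$, and Fact~\ref{fact:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take the least $r$ with $(2\Lambda)^r\ge D$. Put $L=\lceil2^{r/2}\rceil$ and
$L'=\lceil L^{1/48}\rceil$, and note that $L=D^{\Omega(1)}$. Let $f$ be the product of $L'$ copies
of the function $f_0$ of Lemma~\ref{lem:round}. It has $LL'(N\kappa)^r=D^{O(1)}$ variables.

If $(p_l,q_l)$ is the sandwich of the $l$-th copy, then
$|f-\prod_lp_l|\le\prod_l(1+q_l)-1$. This envelope has mean $O(L'L^{-1/24})=O(L^{-1/48})$. Both
polynomials have degree
\[
O(LL'\Lambda^r)=O(2^{-r/3}(2\Lambda)^r)=D^{1-\Omega(1)}\;.
\]

Let $\rho$ be as in Proposition~\ref{prop:rec}. On a pair of $\rho$-correlated inputs, the $L$
copies of $Y_r$ give independent pairs with unit variances, bounded fourth moments, and
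correlation in $[0,e^{-2}]$. By the two-dimensional central limit theorem,
$\Stab_\rho(f_0)\le\frac2\pi\arcsin(e^{-2})+o(1)\le1/2$ for large $r$. Therefore
\[
W^{\le D}(f)\le\rho^{-D}2^{-L'}\le e^2\,2^{-L'}=\exp(-D^{\Omega(1)})\;.
\]
A sufficiently small constant $c$ satisfies all the requirements.
\end{proof}

\section{Applications: Proofs of Corollaries~\ref{cor:learn} and~\ref{cor:bern}}

We use the moment-matching tester of Gollakota, Klivans and Kothari, in the following form.

\begin{fact}[\cite{GKK23}]\label{fact:gkk}
Let $\mathcal C$ be a Boolean concept class on $\R^n$. Suppose that $|\E_\mu[F]-\E[F]|\le\eps$ for
all $F\in\mathcal C$ whenever all moments of $\mu$ of degree at most $k$ are within $\Delta$ of
those of $\cN_n$. Then $\mathcal C$ has a tester-learner for $\cN_n$ with excess error $O(\eps)$
and running time $\mathrm{poly}((nk)^k,1/\Delta,1/\eps)$.
\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
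Let $(p,q)$ be the sandwich of $f$, of degree at most $k=\lfloor D^{1-c}\rfloor\le n$. Then
$p(Ux)$ and $q(Ux)$ sandwich $f(Ux)$ with the same error. Their $L^1$ norms are at most $2$, so
their $L^2$ norms are at most $2e^k$ and their coefficient norms are $n^{O(k)}$. Thus
Fact~\ref{fact:gkk} applies with $\eps=3D^{-c}$ and $\Delta=n^{-O(k)}$. This proves the first part.

For the second part, let $g$ be the component of $f$ of degree greater than $D$, and put
$g_U(x)=g(Ux)$. The correlation lemma of~\cite[Lemma~2.3]{DKPZ21}, whose proof bounds the absolute
value, gives
\[
|\E[g_Ug_V]|\le\sum_j\|UV^\top\|_2^j\,W^j(g)\le\|UV^\top\|_F^D\;.
\]
Let $U,V$ be independent and uniformly random. Each entry of $UV^\top$ is distributed as a
coordinate of a random unit vector, so its $2D$-th moment is at most $(2D/n)^D$. By convexity,
\[
\E_{U,V}\big[\E[g_Ug_V]^2\big]\le(2Dm^2/n)^D\le n^{-D/2}\;.
\]
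The left-hand side is the squared Hilbert--Schmidt norm of the operator $\E_U[g_U\otimes g_U]$ on
$L^2(\cN_n)$. This operator therefore has norm at most $n^{-D/4}$. Summing over an orthonormal
basis of $\mathcal V$, the projection of $g_U$ onto $\mathcal V$ has expected squared norm at most
$n^{-D/8}$. For some $U$, the projection of $f(Ux)$ then has norm at most
$n^{-D/16}+W^{\le D}(f)^{1/2}=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
With $(p,q)$ as above, let $P=1+p+q$. Then $P\ge1+f\ge0$ and $\|P-1-f\|_1\le2D^{-c}$, so
$\E[P]\le3$. For independent Gaussians $x,z$, let $x_s=x\cos s+z\sin s$, and put $a=2/\sqrt D$. We have
\[
\E|f(x_a)-f(x_0)|=1-\Stab_{\cos a}(f)\ge1-e^{-2}-W^{\le D}(f)\;,
\]
and so $\E|P(x_a)-P(x_0)|\ge1/2$ for large $D$. On the other hand, $dx_s/ds$ is a standard Gaussian
independent of $x_s$. Integrating along the arc gives $\E|P(x_a)-P(x_0)|\le a\,\E\|\nabla P\|_2$.
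Hence $\E\|\nabla P\|_2\ge\sqrt D/4$, while $\deg P\le D^{1-c}$.
\end{proof}

\end{document}
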